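\documentclass[draftclsnofoot,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[sort]{cite}
\usepackage{hyperref}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\thit}{t_{\rm hit}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{Finite-Time Analysis of Minimax Q-Learning with Mixed Equilibria and Unilateral Coverage: Risk-Sensitive Comparison Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

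\begin{document}
\maketitle

\begin{abstract}
This paper studies how the finite-time error of constant step-size minimax Q-learning depends on the equilibrium of a two-player zero-sum Markov game. Let $H=1/(1-\gamma)$, let $d_{\min}$ be the smallest sampling probability, and let $\kappa\le1$ be the largest probability that an equilibrium assigns to one action. We prove that $\widetilde O((H^3+\kappa H^4)/(d_{\min}\eps^2))$ samples suffice to learn the optimal Q-function to accuracy $\eps$, and we give a lower bound for the algorithm that matches at small $\eps$. Mixed equilibria therefore reduce the quartic horizon dependence that is tight for single-agent Q-learning. For the value of the game, the leading term is $\kappa H^4/(d_*\eps^2)$, where $d_*$ involves only unilateral deviations from the equilibrium. No other action pair needs to be sampled. The same leading terms hold along a single Markovian trajectory, where the hitting time enters additively. The analysis compares the iterates with switching systems centered at explicit risk-sensitive envelopes.
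\end{abstract}

\section{Introduction}

Reinforcement learning (RL) seeks good decisions in an unknown environment from observed transitions~\cite{sutton}, and Q-learning~\cite{watkins} is its basic model-free method. The theory of Q-learning began with asymptotic convergence~\cite{tsitsiklis} and later turned to finite-time bounds~\cite{evendar,beck,wainwright,chen,leehuhe}. The worst case is now well understood. With effective horizon $H=1/(1-\gamma)$ and minimum sampling probability $d_{\min}$, accuracy $\eps$ costs $H^4/(d_{\min}\eps^2)$ samples, up to logarithmic factors and a transient~\cite{li,peng}.

Minimax Q-learning~\cite{littman} is the counterpart of Q-learning for two-player zero-sum Markov games~\cite{shapley}. A user maximizes the discounted return and an adversary minimizes it. They move either in turn or simultaneously. For alternating games with $n$ state-action triples, i.i.d.\ observations, and a constant step-size $\alpha$, the main theorem of Lee~\cite{lee} states that
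\begin{equation}\label{eq:lee}
\E\|Q_k-Q^*\|_2\le \frac{27\,d_{\max}\,n\,H^{5/2}\sqrt\alpha}{d_{\min}^{3/2}}+\text{exponentially decaying terms},
\end{equation}
where $d_{\max}$ is the largest sampling probability. A natural target is to bring this bound down to the single-agent rate. We show that the algorithm attains that rate in every game, and that two features of games allow it to do better. A player who randomizes averages the noise in many entries of the Q-table. In addition, entries at which both players deviate from an equilibrium are not needed to determine the value.

\paragraph{Contributions}
Fix an equilibrium, which the algorithm does not know. Let $\kappa$ be the largest probability it assigns to one action. Let $d_*\ge d_{\min}$ be the smallest sampling probability among triples in which at least one player uses an equilibrium action. Our results are the following.
\begin{enumerate}
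\item For alternating and simultaneous games, the constant term of $\E\|Q_k-Q^*\|_\infty$ is at most $(4H^{3/2}\sqrt\kappa+2H)\sqrt{\alpha L}$, where $L=O(\log(2/d_{\min}))$ (Theorem~\ref{thm:iid}). The resulting sample complexity is $\widetilde O((H^3+\kappa H^4)/(d_{\min}\eps^2))$. It is cubic in $H$ when $\kappa\le1/H$.
\item The value of the game is learned from $\widetilde O((\kappa H^4/\eps^2+H)/d_*)$ samples, even if $d_{\min}=0$. For data from noisy equilibrium play and suitable step-sizes, the leading term scales with the sum of the numbers of actions instead of their product (Corollary~\ref{cor:iid}).
\item Along one trajectory of any irreducible behavior chain, the leading terms are unchanged and the maximal hitting time $\thit$ enters additively, from any bounded initialization (Theorem~\ref{thm:markov}).
\item The joint dependence of the leading terms on $H$, $\kappa$, $\eps$, and the sampling probability is tight for this algorithm, up to logarithmic factors (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}).
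\end{enumerate}

Table~\ref{tab} compares these bounds with earlier ones. Alternating games have $\kappa=1$, so the gain from mixing is specific to simultaneous games. The other improvements apply to both kinds. Our guarantees concern value and Q-function estimates; we do not study the exploitability of greedy policies.

\begin{table}[t]
\centering
\caption{Samples sufficient for sup-norm accuracy $\eps\le1$, without logarithmic factors}\label{tab}
\begin{tabular}{llll}
\hline
Reference & Setting & Target & Samples\\
\hline
\cite{lee} & alternating game, i.i.d. & $Q^*$ & $d_{\max}^2n^2H^6/(d_{\min}^4\eps^2)$\\
\cite{li} & one agent, trajectory & $Q^*$ & $H^4/(d_{\min}\eps^2)+Ht_{\rm mix}/d_{\min}$\\
\cite{peng} & one agent, trajectory & $Q^*$ & $H^4/(d_{\min}\eps^2)+\text{hitting time}$\\
This paper & either game, trajectory & $Q^*$ & $(H^3+\kappa H^4)/(d_{\min}\eps^2)+\thit$\\
This paper & either game, trajectory & $V^*$ & $\kappa H^4/(d_*\eps^2)+H^2/d_*+\thit$\\
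\hline
\end{tabular}
\end{table}

\paragraph{Related works}
Littman and Szepesv\'ari~\cite{littmanszep} proved that minimax Q-learning converges. Lee~\cite{lee} obtained~\eqref{eq:lee} with the switching comparison systems of~\cite{leehuhe}, and we follow that work in bounding each side of the error by freezing one player's policy. Later developments include a sign-separated analysis of Q-learning~\cite{leesign} and an analysis of Stackelberg value iteration~\cite{jeong}. The general theory of contractive stochastic approximation~\cite{chen} gives a bound of order $H^5/(d_{\min}^3\eps^2)$ for Q-learning.

The closest results are those of Li et al.~\cite{li} and Peng~\cite{peng}. Li et al.\ established the quartic rate of Q-learning. Our lower bound places their mechanism, tied actions at a state with a self-loop, inside a game that forces the adversary to mix. From Peng we take the use of deterministic envelopes with concentration on visit clocks. Our logarithmic envelope plays the role of the quadratic variance certificate in~\cite{peng} and of the total variance bound in~\cite{azar}. The use of time reversal to obtain an additive hitting time is also due to Peng~\cite{pengtd,peng}. His argument starts below $Q^*$, so that the initial error is governed by a linear system. In a game, both sides of the error are governed by switching systems. We handle them by building a Lyapunov function from normalized visit counts. Noise filters and block contraction arguments are classical~\cite{tsitsiklis,evendar,wainwright}.

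Unilateral coverage comes from offline learning in games~\cite{cui,yan}, where a weaker, occupancy-based condition is combined with pessimistic model-based algorithms. With a generative model, other algorithms achieve cubic horizon dependence~\cite{sidford,zhang} or, in finite-horizon games, additive dependence on the numbers of actions~\cite{lichi}. Instance-dependent bounds for noisy matrix games appear in~\cite{maiti}. The present paper concerns the unmodified minimax Q-learning update. To our knowledge, the dependence of its error on $\kappa$ and $d_*$ has not been identified before.

\section{Preliminaries and problem formulation}

\subsection{Notation}
The all-ones vector is $\one$, and $\one\{\cdot\}$ is an indicator. Inequalities and scalar functions act on vectors entrywise, and a scalar added to a vector is added to every entry. We write $[y]_+=\max\{y,0\}$ and $\Delta(\cA)$ for the probability simplex on $\cA$. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides logarithmic factors.

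\subsection{Two-player zero-sum Markov game}
The state space $\cS$ and the action spaces $\cA$ (user) and $\cB$ (adversary) are finite. Put $\cZ=\cS\times\cA\times\cB$ and $n=|\cZ|$. From a triple $x=(s,a,b)$, the next state $s'$ is drawn from $P(\cdot|x)$ and the reward is $r(x,s')$. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. For $Q\in\mathbb R^{\cZ}$, define
\[
(\val Q)(s)=\begin{cases}
\max_{a}\min_{b}Q(s,a,b)&\text{in the alternating game},\\
\max_{y\in\Delta(\cA)}\min_b\sum_a y(a)Q(s,a,b)&\text{in the simultaneous game}.
\end{cases}
\]
This operator is monotone and commutes with adding constants. For $J\in\mathbb R^{\cS}$, let
\[
(F_0J)(x)=\sum_{s'}P(s'|x)\{r(x,s')+\gamma J(s')\}.
\]
The optimal Q-function and the value are the unique solution of $Q^*=F_0V^*$ and $V^*=\val Q^*$.

Consider stationary policies $\pi(a|s)$ and $\mu(b|s,a)$. In the alternating game, the pair is \emph{admissible} if $\pi$ is deterministic. In the simultaneous game, it is admissible if $\mu$ does not depend on $a$. In both cases, every $Q$ satisfies
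\begin{equation}\label{eq:sandwich}
\min_b\sum_a\pi(a|s)Q(s,a,b)\le(\val Q)(s)\le\max_a\sum_b\mu(b|s,a)Q(s,a,b).
\end{equation}
The best-response values $V^\mu$ and $V_\pi$ are the unique solutions of
\begin{equation}\label{eq:br}
V^\mu(s)=\max_a\sum_b\mu(b|s,a)(F_0V^\mu)(s,a,b),\qquad
V_\pi(s)=\min_b\sum_a\pi(a|s)(F_0V_\pi)(s,a,b).
\end{equation}
By~\eqref{eq:sandwich} and monotonicity, $V_\pi\le V^*\le V^\mu$. The pair is an \emph{equilibrium} if both inequalities are equalities. An equilibrium is obtained by solving the matrix game $Q^*(s,\cdot,\cdot)$ at each state~\cite{shapley}.

\subsection{Switching system}
Let $\Phi_0,\Phi_1,\ldots$ be maps of a nonnegative orthant. Suppose that each is the entrywise maximum of finitely many linear maps with nonnegative entries and row sums at most one. Define the \emph{gain}
\begin{equation}\label{eq:gain}
G_{t,k}=\|\Phi_{k-1}\circ\cdots\circ\Phi_t(\one)\|_\infty,\qquad G_{k,k}=1.
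\end{equation}

\begin{lemma}\label{lem:switch}
For $t\le j\le k$, we have $G_{t,k}\le G_{t,j}G_{j,k}\le1$. If $z_0=e_0\one$ and $z_{k+1}=\Phi_k(z_k)+u_k\one$ with $e_0,u_k\ge0$, then
\[
\|z_k\|_\infty\le e_0G_{0,k}+\sum_{t<k}u_tG_{t+1,k}.
\]
\end{lemma}
\begin{proof}
Each $\Phi_k$ is monotone and positively homogeneous, and $\Phi_k(\one)\le\one$. This gives the first claim. Each $\Phi_k$ is also subadditive, so the second claim follows by unrolling the recursion.
\end{proof}

\section{Risk-sensitive envelopes of the Bellman equation}

This section is deterministic. It constructs the vectors at which the comparison systems will be centered.

\subsection{Assumptions and definitions}
\begin{assumption}\label{as:reward}
The rewards satisfy $|r(x,s')|\le1$.
\end{assumption}
Thus $Q^*$, $V^*$, $V^\mu$, and $V_\pi$ have entries in $[-H,H]$. From now on, we fix an arbitrary admissible pair $(\pi,\mu)$. It is used only in the analysis, and it need not be an exact equilibrium.

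\begin{definition}
\begin{enumerate}
\item Equilibrium gap: $g=\max\{\|V^\mu-V^*\|_\infty,\|V^*-V_\pi\|_\infty\}$.
\item Largest action probability: $\kappa=\max_x\kappa(x)$, where $\kappa(s,a,b)=\max\{\pi(a|s),\mu(b|s,a)\}$.
\item Unilateral set: $\cX_*=\{x\in\cZ:\kappa(x)>0\}$.
\end{enumerate}
\end{definition}
For deterministic policies, $\cX_*$ has only $|\cS|(|\cA|+|\cB|-1)$ elements.

For $\lambda>0$, the risk-sensitive backup~\cite{howard} is
\[
(F_\lambda J)(x)=\frac1\lambda\log\sum_{s'}P(s'|x)\exp\big(\lambda\{r(x,s')+\gamma J(s')\}\big).
\]
Jensen's inequality gives $F_\lambda J\ge F_0J$.

\subsection{Construction of the envelope}
The next lemma turns an ordinary Bellman inequality into a risk-sensitive one with a margin of $\lambda H$.

\begin{lemma}\label{lem:env}
Let $0<\lambda\le1/(2H)$ and $\|J\|_\infty\le H$. Define $f(y)=\lambda^{-1}\log(1+\lambda y)$ and $J^\lambda=f(J)+2\lambda H^2$.
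\begin{enumerate}
\item We have $J\le J^\lambda\le J+2\lambda H^2$ and $F_0J\le F_\lambda J^\lambda\le F_0J+2\lambda H^2$.
\item If $w\in\Delta(\cZ)$ and $\sum_xw(x)(F_0J)(x)\le J(s)$, then $\sum_xw(x)(F_\lambda J^\lambda)(x)\le J^\lambda(s)-\lambda H$.
\item The numbers $r(x,s')+\gamma J^\lambda(s')$ lie in an interval of length $5H/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[-H,H]$, the function $f$ is increasing and concave, and $y-\lambda H^2\le f(y)\le y$. This gives the bounds on $J^\lambda$, and hence $F_\lambda J^\lambda\ge F_0J$. For $|r|\le1$ and $|y|\le H$, concavity yields
\[
f(r+\gamma y)\ge(1-\gamma)f(Hr)+\gamma f(y)\ge r-\lambda H+\gamma f(y).
\]
Since $2\gamma\lambda H^2=2\lambda H^2-2\lambda H$, it follows that
\[
r(x,s')+\gamma J^\lambda(s')\le f\big(r(x,s')+\gamma J(s')\big)+2\lambda H^2-\lambda H.
\]
The function $e^{\lambda f(y)}=1+\lambda y$ is affine. Therefore
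\[
F_\lambda J^\lambda\le f(F_0J)+2\lambda H^2-\lambda H.
\]
This completes the first statement. Averaging with $w$ and using the concavity and monotonicity of $f$ gives the second. The third holds because $f(y)\in[-3H/2,H]$ implies $r+\gamma f(y)\in[-3H/2,H]$.
\end{proof}

\section{Minimax Q-learning}

\begin{algorithm}[t]
\caption{Minimax Q-learning}\label{alg}
\begin{algorithmic}[1]
\State Choose $Q_0\in\mathbb R^{\cZ}$.
\For{$k=0,1,\ldots$}
\State At state $s_k$, draw $a_k\sim\beta(\cdot|s_k)$ and $b_k\sim\phi(\cdot|s_k,a_k)$, and put $x_k=(s_k,a_k,b_k)$.
\State Observe $s_k'\sim P(\cdot|x_k)$ and $r_k=r(x_k,s_k')$.
\State With $V_k=\val Q_k$, change only the entry $x_k$:
\[
Q_{k+1}(x_k)=(1-\alpha(x_k))Q_k(x_k)+\alpha(x_k)\{r_k+\gamma V_k(s_k')\}.
\]
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses fixed behavior policies $\beta$ and $\phi$. We consider two observation models. In the \emph{i.i.d.\ model}, each $s_k$ is drawn from a distribution $p$, independently of the past. In the \emph{Markovian model}, $s_0$ is arbitrary and $s_{k+1}=s_k'$, and the state chain is irreducible with stationary distribution $p$. In both models, put $d(s,a,b)=p(s)\beta(a|s)\phi(b|s,a)$.

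\begin{assumption}[Unilateral coverage]\label{as:cover}
A set $\cX$ is fixed with $\cX_*\subseteq\cX\subseteq\cZ$ and $d_{\cX}:=\min_{x\in\cX}d(x)>0$.
\end{assumption}
\begin{assumption}\label{as:step}
The step-sizes $\alpha(x)\in(0,1]$ do not change over time.
\end{assumption}
\begin{assumption}\label{as:init}
The initial table is deterministic and $\|Q_0\|_\infty\le H$.
\end{assumption}

Assumptions~\ref{as:reward}--\ref{as:init} hold throughout. A random initial table independent of the data is covered by conditioning. The two main choices of $\cX$ are $\cZ$, for which $d_\cX=d_{\min}$, and $\cX_*$, for which we write $d_\cX=d_*$. Since $1+\gamma H=H$, induction gives $\|Q_k\|_\infty\le H$ and $\|V_k\|_\infty\le H$ for all $k$.

\begin{definition}
The initial error, the largest step-size, and the \emph{effective step-size} are
\[
e_0=\|Q_0-Q^*\|_\infty,\qquad \bar\alpha=\max_{x\in\cX}\alpha(x),\qquad \eta=\max_{x\in\cX}\alpha(x)\kappa(x).
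\]
\end{definition}
For a common step-size $\alpha$, we have $\bar\alpha=\alpha$ and $\eta=\alpha\kappa$.

\subsection{The associated switching system}
Let $\cX_s$ be the nonempty set of triples in $\cX$ with state $s$. For $z\in\mathbb R_+^{\cX}$ and $x\in\cX$, define
\[
\Phi_k(z)(x)=\begin{cases}
(1-\alpha(x))z(x)+\alpha(x)\gamma\max_{y\in\cX_{s_k'}}z(y),&x=x_k,\\
z(x),&x\ne x_k.
\end{cases}
\]
Lemma~\ref{lem:switch} applies to these maps, and $G_{t,k}$ now denotes their gain~\eqref{eq:gain}. In the rest of this section, $\lambda\in(0,1/(2H)]$ is fixed.

\subsection{Upper comparison system}
Let $V^U=(V^\mu)^\lambda$ and $Q^U=F_\lambda V^U$. Lemma~\ref{lem:env} and~\eqref{eq:br} give
\begin{gather}
V^U\le V^*+g+2\lambda H^2,\qquad Q^*\le Q^U\le Q^*+g+2\lambda H^2,\label{eq:close}\\
\sum_b\mu(b|s,a)Q^U(s,a,b)\le V^U(s)-\lambda H\quad\text{for all }s,a.\label{eq:margin}
\end{gather}
Define the noise $\xi_k^U=r_k+\gamma V^U(s_k')-Q^U(x_k)$. Its filter starts at $W_0^U=0$ and changes only at the sampled entry:
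\[
W_{k+1}^U(x_k)=(1-\alpha(x_k))W_k^U(x_k)+\alpha(x_k)\xi_k^U.
\]
The part of the \emph{averaged} noise that exceeds the margin in~\eqref{eq:margin} is
\[
\zeta_k^U=\max_{s,a}\Big[\sum_b\mu(b|s,a)W_k^U(s,a,b)-\lambda H\Big]_+.
\]
The \emph{upper comparison system} is
\[
z_{k+1}^U=\Phi_k(z_k^U)+\bar\alpha\zeta_k^U\one,\qquad z_0^U=e_0\one.
\]

\begin{proposition}\label{prop:upper}
On every sample path, for all $k\ge0$, $x\in\cX$, and $s\in\cS$,
\[
Q_k(x)\le Q^U(x)+W_k^U(x)+z_k^U(x),\qquad V_k(s)\le V^U(s)+\zeta_k^U+\max_{y\in\cX_s}z_k^U(y).
\]
\end{proposition}
\begin{proof}
The first inequality holds at $k=0$ by~\eqref{eq:close}. Suppose that it holds at time $k$. The upper bound in~\eqref{eq:sandwich} involves only entries in $\cX$. Together with~\eqref{eq:margin}, it gives
\[
V_k(s)\le V^U(s)-\lambda H+\max_a\sum_b\mu(b|s,a)W_k^U(s,a,b)+\max_{y\in\cX_s}z_k^U(y),
\]
which implies the second inequality at time $k$. Consequently,
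\[
r_k+\gamma V_k(s_k')\le Q^U(x_k)+\xi_k^U+\zeta_k^U+\gamma\max_{y\in\cX_{s_k'}}z_k^U(y).
\]
If $x_k\in\cX$, substituting this in the update proves the first inequality at time $k+1$ for $x_k$. At every other entry of $\cX$, the values of $Q$ and $W^U$ are unchanged and $z^U$ does not decrease.
\end{proof}

\subsection{Lower comparison system}
The preceding argument used the game only through the upper halves of~\eqref{eq:sandwich} and~\eqref{eq:br}. After negation, the lower halves have the same form. We can therefore repeat the construction with $-r,-Q_k,-V_k,-V_\pi$ in place of $r,Q_k,V_k,V^\mu$, and with $\max_b\sum_a\pi(a|s)$ in place of $\max_a\sum_b\mu(b|s,a)$. This defines $W_k^L$, $\zeta_k^L$, and the \emph{lower comparison system} $z_k^L$, with the same maps $\Phi_k$. For $i\in\{U,L\}$, put
\[
R_k^i=\zeta_k^i+\bar\alpha\sum_{t<k}\zeta_t^iG_{t+1,k}.
\]

\begin{proposition}\label{prop:path}
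Let $\mathcal E_k=g+2\lambda H^2+e_0G_{0,k}+R_k^U+R_k^L$. On every sample path,
\[
\|V_k-V^*\|_\infty\le\mathcal E_k,\qquad
\max_{x\in\cX}|Q_k(x)-Q^*(x)|\le\mathcal E_k+\max_{x\in\cX}\max\{W_k^U(x),W_k^L(x)\}.
\]
\end{proposition}
\begin{proof}
Proposition~\ref{prop:upper}, the bounds~\eqref{eq:close}, and Lemma~\ref{lem:switch} bound $V_k-V^*$ and $Q_k-Q^*$ from above. Their negated versions bound $V^*-V_k$ and $Q^*-Q_k$.
\end{proof}

\section{Finite-time analysis of minimax Q-learning}

It remains to bound the noise and the gain. The following lemma is where mixing helps: the tail of the averaged noise depends on $\eta$, whereas a single entry depends on $\bar\alpha$.

\begin{lemma}\label{lem:noise}
Fix a state $s$. In the i.i.d.\ model, let $W$ be the filter $W^U$ at a fixed time. In the Markovian model, let it be the filter just after the $N$-th update at state $s$, for a fixed $N$. For all $a\in\cA$, $x\in\cX_s$, and $y,\theta\ge0$,
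\[
\Prob\Big(\sum_b\mu(b|s,a)W(s,a,b)>y\Big)\le e^{-\lambda y/\eta},\qquad
\E e^{\theta W(x)}\le e^{\theta^2\sigma^2/2},\quad\sigma=\tfrac54H\sqrt{\bar\alpha}.
\]
The same bounds hold for $W^L$ and its $\pi$-averages.
\end{lemma}
\begin{proof}
In the i.i.d.\ model, condition on all sampled triples. In the Markovian model, the observations $(a,b,s')$ at successive visits to $s$ are i.i.d.\ by the strong Markov property, and we condition on their action pairs. In either case, the noises at the visits to $s$ become independent. Each satisfies $\E e^{\lambda\xi}=1$ by the definition of $Q^U$.

An update of $x=(s,a,b)$ followed by $j$ further updates of $x$ has weight $\alpha(x)(1-\alpha(x))^j$ in $W(x)$. The conditioning fixes these weights. In the $\mu$-average, the weight is multiplied by $\mu(b|s,a)$, so it becomes some $w\in[0,\eta]$. Jensen's inequality gives
\[
\E e^{\lambda w\xi/\eta}\le(\E e^{\lambda\xi})^{w/\eta}=1.
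\]
Independence and Markov's inequality prove the first bound.

Each noise has nonpositive mean, and by Lemma~\ref{lem:env} it lies in an interval of length $5H/2$. The squared weights in $W(x)$ sum to at most $\bar\alpha$. Hoeffding's lemma proves the second bound.
\end{proof}

\subsection{I.i.d.\ observation model}
Define
\[
\ell=\Big\lceil\frac{50\log(10n)}{d_\cX}\Big\rceil,\qquad
\tau=\ell+\max_{x\in\cX}\frac1{\alpha(x)d(x)},\qquad
\rho=\exp\Big(-\frac2{3H\tau}\Big),\qquad L=\log\big(n(1+2\bar\alpha\tau)\big).
\]
Since $\bar\alpha\tau\ge1$, we have $L\ge\log(3n)>1$.

\begin{lemma}\label{lem:gainiid}
In the i.i.d.\ model, $\E G_{0,k}\le3\rho^k$ and $\sum_{k\ge0}\E G_{0,k}\le2H\tau$.
\end{lemma}
\begin{proof}
Start the homogeneous system at $\one$. All entries remain at most one, so an entry $x$ updated $N$ times is at most $\gamma+(1-\gamma)(1-\alpha(x))^N$.

By Chernoff's bound, every $x\in\cX$ is updated at least $0.8\,d(x)\ell$ times in $\ell$ steps, except with probability at most $ne^{-0.02d_\cX\ell}\le0.1$. Put $y=0.8\ell/(\tau-\ell)$. Using $1-e^{-y}\ge y/(1+y)$, we obtain
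\[
\E G_{0,\ell}\le1-q,\qquad q:=\frac{0.9y}{H(1+y)}\ge\frac{0.72\,\ell}{H\tau}.
\]
Disjoint blocks are independent, so Lemma~\ref{lem:switch} gives $\E G_{0,k}\le(1-q)^{\lfloor k/\ell\rfloor}$. This is at most $e^{q-qk/\ell}\le3\rho^k$, and its sum over $k$ is $\ell/q\le2H\tau$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:iid}
In the i.i.d.\ model, for all $k\ge0$,
\begin{align}
\E\|V_k-V^*\|_\infty&\le g+4H^{3/2}\sqrt{\eta L}+3e_0\rho^k,\label{eq:mainV}\\
\E\max_{x\in\cX}|Q_k(x)-Q^*(x)|&\le g+4H^{3/2}\sqrt{\eta L}+2H\sqrt{\bar\alpha L}+3e_0\rho^k.\label{eq:mainQ}
\end{align}
\end{theorem}
\begin{proof}
Take $\lambda=\sqrt{\eta L/H}$, so that $\lambda H^2=H^{3/2}\sqrt{\eta L}$. If $\lambda>1/(2H)$, both right-hand sides exceed $2H$ and there is nothing to prove. Otherwise, Proposition~\ref{prop:path} applies. Integrating the tail bound in Lemma~\ref{lem:noise} gives, for $i\in\{U,L\}$,
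\[
\E\zeta_t^i\le n\int_{\lambda H}^\infty e^{-\lambda y/\eta}\,dy=\frac{n\lambda H}{L}e^{-L}\le\frac{\lambda H}{1+2\bar\alpha\tau}.
\]
The variables $\zeta_t^i$ and $G_{t+1,k}$ depend on disjoint sets of samples, so they are independent. By Lemma~\ref{lem:gainiid},
\[
\E R_k^i\le\frac{\lambda H(1+2\bar\alpha H\tau)}{1+2\bar\alpha\tau}\le\lambda H^2.
\]
Thus $\E\mathcal E_k\le g+4\lambda H^2+3e_0\rho^k$, which proves~\eqref{eq:mainV}. By the second bound in Lemma~\ref{lem:noise}, the expected maximum of the at most $2n$ filter entries is at most $\sigma\sqrt{2\log(2n)}\le2H\sqrt{\bar\alpha L}$. This proves~\eqref{eq:mainQ}.
\end{proof}

For a common step-size, $\bar\alpha\tau\le\ell+1/d_\cX$. Hence
\[
L\le L_0:=\log\big(n(1+2\ell+2/d_\cX)\big)=O(\log(2n/d_\cX)),
\]
and $L_0$ does not depend on $\alpha$, $H$, or $k$.

To compare with~\eqref{eq:lee}, take $\cX=\cZ$ and an equilibrium. Even for $\kappa=1$, and after passing to the Euclidean norm, our constant term is at most $6H^{3/2}\sqrt{n\alpha L_0}$. Under uniform sampling, it is smaller than that of~\eqref{eq:lee} by a factor of order $nH/\sqrt{\log(2n)}$. When $\alpha\log(10n)=O(1)$, the decay exponent has order $\alpha d_\cX/H$, as in~\cite{lee}.

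\begin{corollary}\label{cor:iid}
Let $0<\eps\le H$ and $L_\eps=L_0\log(2H/\eps)$. In the i.i.d.\ model, the following hold.
\begin{enumerate}
\item Take $\cX=\cZ$ and $\alpha=\eps^2/(144L_0(H^2+\kappa H^3))$. Then $\E\|Q_k-Q^*\|_\infty\le g+\eps$ whenever
\[
k\ge CL_\eps\,\frac{H^3+\kappa H^4}{d_{\min}\eps^2}.
\]
\item Take $\cX=\cX_*$ and $\alpha=\min\{1,\eps^2/(64\kappa H^3L_0)\}$. Then $\E\|V_k-V^*\|_\infty\le g+\eps$ whenever
\[
k\ge CL_\eps\Big(\frac{\kappa H^4}{d_*\eps^2}+\frac H{d_*}\Big).
\]
\item Take $\cX=\cX_*$, and put $C_*=\max_{x\in\cX_*}\kappa(x)/d(x)$ and $h=\eps^2/(64C_*H^3L_0)$. With $\alpha(x)=h/\max\{h,d(x)\}$, we have $\E\|V_k-V^*\|_\infty\le g+\eps$ whenever
\[
k\ge CL_\eps\Big(\frac{C_*H^4}{\eps^2}+\frac H{d_*}\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In the third case, $\eta\le hC_*$, $\tau=\ell+\max\{1/h,1/d_*\}$, and again $\bar\alpha\tau\le\ell+1/d_*$. In each case, therefore, $L\le L_0$ and the square-root terms in the relevant bound of Theorem~\ref{thm:iid} total at most $\eps/2$. Since $e_0\le2H$, the last term is at most $\eps/2$ once $k\ge\frac32H\tau\log(12H/\eps)$. Substitute $\tau$ and use $\ell=O(L_0/d_\cX)$.
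\end{proof}

We note three consequences.

First, the algorithm adapts to $\kappa$ without knowing it. For a budget $k\ge2$ with $k\ge3H\ell\log k$, the choice $\alpha=3H\log k/(d_\cX k)$ gives $\rho^k\le1/k$. The value error is then at most $g+\widetilde O(H^2\sqrt{\kappa/(d_\cX k)})+6H/k$.

Second, suppose that both players have $m$ actions, sampling is uniform, and some equilibrium has $\kappa=O(1/m)$. The leading cost of learning $V^*$ is then $|\cS|mH^4/\eps^2$, although the table has $|\cS|m^2$ entries.

Third, consider any game with $p$ uniform. Suppose that each player follows its policy in $(\pi,\mu)$ with probability $1/2$ and otherwise acts uniformly. Then $C_*\le4|\cS|\max\{|\cA|,|\cB|\}$ and $d_*\ge1/(4n)$, so the third bound becomes
\[
\widetilde O\big(|\cS|(|\cA|+|\cB|)H^4/\eps^2+nH\big).
\]

\subsection{Markovian observation model}
We now use a common step-size $\alpha$. Let
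\[
\thit=\max_{s,s'}\E\big[\min\{t\ge1:s_t=s'\}\,\big|\,s_0=s\big].
\]
For an integer $K\ge1$ and $\delta\in(0,1)$, define
\[
\Lambda=\log\frac{12nK}{\delta d_\cX},\qquad
T=\Big\lceil\frac{400H}{\alpha d_\cX}+14\,\thit\log(16|\cS|)\Big\rceil.
\]
The block argument of Lemma~\ref{lem:gainiid} would need on the order of $H$ passes through all states, and so would multiply $\thit$ by $H$. The next lemma avoids this factor. Its proof, in Appendix~\ref{app:gain}, shows that the normalized visit counts nearly satisfy a mean-value inequality under every action pair in $\cX$. They therefore yield a Lyapunov function common to all switching signals.

\begin{lemma}\label{lem:gainmarkov}
Suppose that $\alpha\le1/(40H\Lambda)$ and $T\le K$. From every initial state, $\Prob(G_{0,T}\le0.97)\ge1/2$.
\end{lemma}

\begin{theorem}\label{thm:markov}
In the Markovian model, suppose that $\alpha\le1/(40H\Lambda)$. With probability at least $1-\delta$, for all $k\le K$,
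\begin{align*}
\|V_k-V^*\|_\infty&\le g+2H^{3/2}\sqrt{\alpha\kappa\Lambda}+\frac{2e_0}\delta\,0.985^{\lfloor k/T\rfloor},\\
\max_{x\in\cX}|Q_k(x)-Q^*(x)|&\le g+2H^{3/2}\sqrt{\alpha\kappa\Lambda}+2H\sqrt{\alpha\Lambda}+\frac{2e_0}\delta\,0.985^{\lfloor k/T\rfloor}.
\end{align*}
\end{theorem}
\begin{proof}
Take $\lambda=\sqrt{\alpha\kappa\Lambda/H}\le1/(2H)$. Fix a state and a visit count $N\le K$. By Lemma~\ref{lem:noise}, each averaged filter exceeds $\lambda H$ with probability at most $e^{-\Lambda}$. Each filter entry exceeds $2H\sqrt{\alpha\Lambda}$ with probability at most $e^{-\Lambda}$ as well. There are at most $4nK$ such events. Outside an event of probability $\delta/2$, we thus have $R_k^U=R_k^L=0$ and $W_k^U,W_k^L\le2H\sqrt{\alpha\Lambda}$ on $\cX$ for all $k\le K$.

If $T\le K$, Lemma~\ref{lem:gainmarkov} and the Markov property show that
\[
0.985^{-j}\prod_{i<j}G_{iT,(i+1)T},\qquad j\ge0,
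\]
is a nonnegative supermartingale. Ville's maximal inequality and Lemma~\ref{lem:switch} then give $G_{0,k}\le(2/\delta)0.985^{\lfloor k/T\rfloor}$ for all $k$, with probability at least $1-\delta/2$. If $T>K$, this bound is trivial for $k\le K$. Proposition~\ref{prop:path} completes the proof.
\end{proof}

\begin{corollary}\label{cor:markov}
Let $0<\eps\le H$. With a suitable common step-size, the last iterate has sup-norm error at most $g+\eps$, with probability at least $1-\delta$, after
\[
\widetilde O\Big(\frac{\kappa H^4}{d_*\eps^2}+\frac{H^2}{d_*}+\thit\Big)\ \text{steps for }V^*,\qquad
\widetilde O\Big(\frac{H^3+\kappa H^4}{d_{\min}\eps^2}+\frac{H^2}{d_{\min}}+\thit\Big)\ \text{steps for }Q^*.
\]
\end{corollary}
\begin{proof}
Take the minimum of $1/(40H\Lambda)$ and the step-size in part 2 or part 1 of Corollary~\ref{cor:iid}, respectively, with $\Lambda$ in place of $L_0$. By Theorem~\ref{thm:markov}, it suffices that $K\ge CT\log(8H/(\delta\eps))$. The right-hand side depends on $K$ only through $\log K$.
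\end{proof}

For $|\cB|=1$, this gives a quartic rate with an additive hitting time, as in~\cite{peng}, but without a one-sided initialization.

\subsection{Tightness of the bounds}
Both square-root terms in Theorem~\ref{thm:iid} reflect actual errors of the algorithm. The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,c_1\in(0,1/8)$ with the following property. Let $H\ge64$, $|\cS|\ge3$, and $m\ge1$, and put $\alpha_0=c_0/(m^7H)$. There is a simultaneous game with $|\cA|=m+2$, $|\cB|=m$, and an equilibrium with $\kappa=1/m$, for which uniform i.i.d.\ sampling and $Q_0=0$ give the following for every common step-size $\alpha\in(0,1]$ and every $k\ge0$.
\begin{enumerate}
\item $\E\|Q_k-Q^*\|_\infty\ge c_1H\sqrt\alpha$ and $\E\|V_k-V^*\|_\infty\ge c_1H\,2^{-15m^2/\alpha}$.
\item If $\alpha\le\alpha_0$ and $k\le H/(32\alpha d_{\min})$, then $\E\|V_k-V^*\|_\infty\ge H/8$.
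\item If $\alpha\le\alpha_0$, then $\E\|V_k-V^*\|_\infty\ge c_1H^{3/2}\sqrt{\alpha\kappa}$.
\end{enumerate}
Here $d_*=d_{\min}=1/n$. For $m=1$, the game is also an alternating game.
\end{theorem}

\begin{corollary}\label{cor:lower}
In the setting of Theorem~\ref{thm:lower}, the following hold for every common step-size.
\begin{enumerate}
\item If $\E\|Q_k-Q^*\|_\infty\le\eps<c_1\sqrt{c_0H/m^7}$, then $k\ge c(H^3+\kappa H^4)/(d_{\min}\eps^2)$.
\item If $\E\|V_k-V^*\|_\infty\le\eps<c_1H\,2^{-15m^2/\alpha_0}$, then $k\ge c\,\kappa H^4/(d_*\eps^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Note that $\|V_k-V^*\|_\infty\le\|Q_k-Q^*\|_\infty$. In both cases, part 1 of the theorem forces $\alpha\le\alpha_0$. Part 2 then gives $k>H/(32\alpha d_{\min})$, and part 3 gives $1/\alpha\ge c_1^2\kappa H^3/\eps^2$. In the first case, part 1 also gives $1/\alpha\ge c_1^2H^2/\eps^2$.
\end{proof}

\section*{Conclusion}
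At high accuracy, constant step-size minimax Q-learning has worst-case sample complexity $(H^3+\kappa H^4)/(d_{\min}\eps^2)$ for the optimal Q-function and $\kappa H^4/(d_*\eps^2)$ for the value, up to logarithmic factors. Mixed equilibria reduce the error, and only unilateral deviations need to be observed to learn the value. The upper bounds extend to a single trajectory with an additive hitting time. The exact logarithmic factors and the necessity of the $H^2/d_*$ term for trajectories remain open.

\appendices

\section{Technical lemmas}

The concentration estimates in this appendix are of a standard kind. We prove them in the form needed below.

\begin{lemma}\label{lem:mart}
Let $(\mathcal F_t)$ be a filtration and $\Lambda>0$.
\begin{enumerate}
\item Let $\xi_t$ be $\mathcal F_{t+1}$-measurable with $\E[e^{\xi_t}|\mathcal F_t]\le1$, and let $w_t\in[0,\alpha]$ be $\mathcal F_t$-measurable. Then $\Prob(\sup_k\sum_{t<k}w_t\xi_t>\alpha\Lambda)\le e^{-\Lambda}$.
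\item Let $I_t\in\{0,1\}$ be $\mathcal F_{t+1}$-measurable. Put $N=\sum_{t<k}I_t$ and $\bar N=\sum_{t<k}\E[I_t|\mathcal F_t]$. For $\theta\in(0,1]$, each of the events
\[
N>(1+\theta)\bar N+\Lambda/\theta,\qquad N<(1-\theta)\bar N-\Lambda/\theta
\]
has probability at most $e^{-\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Jensen's inequality, $\exp(\sum_{t<k}w_t\xi_t/\alpha)$ is a supermartingale. Ville's inequality gives the first claim. For the second, successive conditioning gives $\E\exp(\pm\theta N-(e^{\pm\theta}-1)\bar N)\le1$. Apply $e^{\pm\theta}-1\le\pm\theta+\theta^2$ and Markov's inequality.
\end{proof}

In the Markovian model, define the normalized visit count
\[
\nu_k(s)=\frac{|\{t<k:s_t=s\}|}{p(s)}.
\]

\begin{lemma}\label{lem:clock}
From any initial state, $\Prob(\nu_T(s)\notin[T/2,2T])\le4e^{-T/(14\thit)}$ for each $s$.
\end{lemma}
\begin{proof}
Let $h(y)\in[0,\thit]$ be the expected time to reach $s$ from $y$, with $h(s)=0$. The mean return time to $s$ is $1/p(s)$, so
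\[
\E[h(s_{t+1})|s_t]=h(s_t)-1+\one\{s_t=s\}/p(s).
\]
For $\theta=\pm1/(4\thit)$, put $\psi=1+\theta h\in[3/4,5/4]$ and $A_k=\sum_{t<k}1/\psi(s_t)$. Since $\psi(s)=1$ and $1+y\le e^y$, the process $\psi(s_k)\exp(\theta(A_k-\nu_k(s)))$ is a supermartingale. Hence $\E\exp(\theta(A_T-\nu_T(s)))\le2$. As $4T/5\le A_T\le4T/3$, Markov's inequality bounds each of the two tails by $2\exp(-0.3T/(4\thit))$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gainmarkov}}\label{app:gain}

Write $N_k(x)=|\{t<k:x_t=x\}|$ and $(PJ)(x)=\sum_{s'}P(s'|x)J(s')$. Put $\theta=1/(200H)$ and
\[
Y_t(s)=\max\Big\{\frac32,\ 3-\frac{3\nu_t(s)}{4T}\Big\},\qquad
\xi_t=\log Y_t(s_{t+1})-\log(PY_t)(x_t).
\]
Given $x$ and $k$, let $t_1<\cdots<t_N$ be the visits to $x$ before time $k$. Put $w_i=\alpha(1-\alpha)^{N-i}$ for $1\le i\le N$ and $w_0=(1-\alpha)^N$. These weights sum to one.

\emph{Step 1: a good event.} We claim that, with probability at least $1/2$, the following hold for all $x=(s,a,b)\in\cX$ and $k\le T$:
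\begin{align}
T/2&\le\nu_T(s)\le2T,\label{eq:E1}\\
N_k(x)&\ge(1-\theta)d(x)\nu_k(s)-\Lambda/\theta,\label{eq:E2}\\
N_k(x)&\le(1+\theta)\{d(x)(P\nu_k)(x)+1\}+\Lambda/\theta,\label{eq:E3}\\
\textstyle\sum_{i=1}^Nw_i\xi_{t_i}&\le\alpha\Lambda.\label{eq:E4}
\end{align}

By Lemma~\ref{lem:clock} and the choice of $T$, the probability that~\eqref{eq:E1} fails for some state is at most $1/4$.

Given the history through $s_t$, the event $x_t=x$ has probability $d(x)\one\{s_t=s\}/p(s)$. By Lemma~\ref{lem:mart}, \eqref{eq:E2} fails with probability at most $e^{-\Lambda}$ for each $(x,k)$.

For~\eqref{eq:E3}, first let $s_0\sim p$. Starting from $s_k$, reveal the trajectory backward. The Markov property and Bayes' rule give
\[
\Prob(x_t=x\,|\,s_{t+1},x_{t+1},\ldots,s_k)=q(s_{t+1}),\qquad q(y):=\frac{d(x)P(y|x)}{p(y)}\le1.
\]
Moreover, $\sum_{t<k}q(s_{t+1})\le d(x)(P\nu_k)(x)+1$. Lemma~\ref{lem:mart}, applied in reverse time, bounds the failure probability by $e^{-\Lambda}$. Every state has $p(s)\ge d_\cX$, so from a fixed initial state the failure probability is at most $e^{-\Lambda}/d_\cX$.

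For~\eqref{eq:E4}, note that $\E[e^{\xi_t}|x_0,\ldots,x_t]=1$. Fix $x$ and $N\le T$. Assign weight $\alpha(1-\alpha)^{N-i}$ to the $i$-th visit to $x$ for $i\le N$, and weight zero to all other times. The weight at time $t$ is determined by $x_0,\ldots,x_t$. Lemma~\ref{lem:mart} bounds the failure probability by $e^{-\Lambda}$ for each $(x,N)$.

The total failure probability is at most $1/4+3nTe^{-\Lambda}/d_\cX\le1/2$, as claimed.

\emph{Step 2: comparison of the counts.} On the good event, $\nu_k\le2T$ for $k\le T$, so $Y_k=3-3\nu_k/(4T)$. With $D=2\theta T+(2+\Lambda/\theta)/d_\cX$, inequalities~\eqref{eq:E2} and~\eqref{eq:E3} imply
\begin{equation}\label{eq:harm}
\nu_k(s)-D\le\frac{N_k(x)}{d(x)}\le(P\nu_k)(x)+D.
\end{equation}
We also have $\sum_{i=1}^Nw_i(i-1)\ge N-1/\alpha$, because the sum equals $\E[N-\Gamma]_+$ for a geometric variable $\Gamma\ge1$ with mean $1/\alpha$. Apply the right inequality of~\eqref{eq:harm} at each $t_i$, where $N_{t_i}(x)=i-1$, and then the left inequality at $k$. This gives
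\begin{equation}\label{eq:avgY}
3w_0+\sum_{i=1}^Nw_i(PY_{t_i})(x)\le Y_k(s)+\frac3{4T}\Big(2D+\frac1{\alpha d_\cX}\Big).
\end{equation}

\emph{Step 3: the Lyapunov bound.} Let $z_0=\one$ and $z_{k+1}=\Phi_k(z_k)$. We prove by induction on $k\le T$ that $z_k(x)\le\log Y_k(s)$ for all $x\in\cX_s$. This holds at $k=0$. If it holds before time $k$, then unrolling the entry $x$ and using~\eqref{eq:E4} gives
\[
z_k(x)\le w_0+\gamma\sum_{i=1}^Nw_i\log Y_{t_i}(s_{t_i+1})\le w_0+\gamma\sum_{i=1}^Nw_i\log(PY_{t_i})(x)+\alpha\Lambda.
\]
We have $1\le\log3-0.09/H$, and $\gamma\log y\le\log y-0.09/H$ for $y\ge3/2$. Concavity of the logarithm, \eqref{eq:avgY}, and $Y_k\ge3/2$ therefore yield
\[
z_k(x)\le\log Y_k(s)+\frac DT+\frac1{2T\alpha d_\cX}+\alpha\Lambda-\frac{0.09}H.
\]
Since $Td_\cX\ge400H/\alpha\ge16000H^2\Lambda$, the three positive corrections are at most $0.023/H$, $0.002/H$, and $0.025/H$. Their sum is less than $0.09/H$, which closes the induction.

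Finally, \eqref{eq:E1} gives $G_{0,T}=\|z_T\|_\infty\le\log(3-3/8)<0.97$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{The game.} Let $\cA=\{1,\ldots,m\}\cup\{+,-\}$ and $\cB=\{1,\ldots,m\}$. Define
\[
M(j,b)=\tfrac12\big(\one\{j=b\}-1/m\big)\quad(1\le j\le m),\qquad M(+,b)=M(-,b)=0.
\]
At state $1$, the reward is $-1/2+M(a,b)$. The next state is $1$ with probability $\gamma$ and $0$ otherwise. At state $2$, the reward is zero, and the next state is $0$ or $1$ with equal probabilities. State $0$ and any remaining states are absorbing with zero reward.

The matrix $M$ has value zero, and the uniform distribution on $\{1,\ldots,m\}$ is optimal for both players. Using this distribution at every state gives an equilibrium with $\kappa=1/m$. With $v=1/(2(1-\gamma^2))\in[H/4,H/2]$,
\[
Q^*(1,\cdot,\cdot)=M-v,\qquad V^*(1)=-v,\qquad Q^*(2,\cdot,\cdot)=V^*(2)=-\gamma v/2\le-H/10.
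\]
Write $d=1/n$ and $N=m(m+2)\le3m^2$.

We use two runs on the same samples, started from $0$ and from $Q^*$. In both, $-H\le Q_k\le0$ and $V_k(0)=0$. The update is monotone, so the first run dominates the second. We generate the transitions at state $1$ from i.i.d.\ Bernoulli$(\gamma)$ variables $I_k$, independent of the sampled triples.

\emph{Step 1: proof of part 1.} Consider the run from zero, and condition on all $x_t$ and $I_t$. This fixes every $V_t(1)$. An entry $x$ at state $2$ then has the form
\[
-Q_k(x)=\sum_{j\ge0}a_jB_j,\qquad 0\le a_j\le H\alpha(1-\alpha)^j,
\]
where $j$ counts its updates backward and the $B_j$ are independent fair bits.

If $\sum_ja_j\le H/10$, the conditional mean of $Q_k(x)$ differs from $Q^*(x)$ by at least $H/20$. Suppose instead that $\sum_ja_j>H/10$, and put $j_0=\lceil4/\alpha\rceil\le5/\alpha$. The coefficients with $j\ge j_0$ always sum to at most $He^{-4}\le H/50$. By the Cauchy--Schwarz inequality, $\sum_ja_j^2\ge(0.08H)^2\alpha/5$. Symmetry and Khintchine's inequality then bound the conditional expected error from below by
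\[
\E\Big|\sum_ja_j(B_j-\tfrac12)\Big|\ge cH\sqrt\alpha.
\]
This proves the bound for $Q_k$.

With conditional probability at least $2^{-Nj_0}\ge2^{-15m^2/\alpha}$, all bits with $j<j_0$ vanish at all entries of state $2$. In that case $V_k(2)\ge-H/50$, and the value error is at least $0.08H$. This completes part 1.

\emph{Step 2: the spread at state $1$.} From now on, $\alpha\le c_0/(m^7H)$ with $c_0$ sufficiently small. In either run, put
\[
U_k=Q_k(1,\cdot,\cdot)-M,\qquad v_k=V_k(1),\qquad\omega_k=\max U_k-\min U_k,\qquad\Omega=\sup_k\E\omega_k^2<\infty.
\]
Since $M$ has value zero, $|v_k-U_k(x)|\le\omega_k$ for every entry $x$ at state $1$. All entries of $U_k$ have the same update target $y_k=-1/2+\gamma I_kv_k$. Therefore
\begin{equation}\label{eq:U}
U_{k+1}(x)=(1-\alpha d)U_k(x)+\alpha d(-1/2+\gamma^2v_k)+\chi_k(x),
\end{equation}
where $\chi_k(x)$ is $\alpha\one\{x_k=x\}(y_k-U_k(x))$ minus its conditional mean given the earlier samples. We have
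\[
y_k-U_k(x)=-\tfrac12-(1-\gamma I_k)v_k+(v_k-U_k(x)),\qquad\E(1-\gamma I_k)^2\le2/H.
\]
It follows that $\E\chi_k(x)^2\le\alpha^2d(7H+3\Omega)$.

The middle term of~\eqref{eq:U} is the same for all entries. Hence
\[
\omega_k\le\omega_0+\sqrt2\,\Big\|\sum_{t<k}(1-\alpha d)^{k-1-t}\chi_t\Big\|_2.
\]
Orthogonality of martingale differences gives $\Omega\le2\omega_0^2+4N\alpha(7H+3\Omega)$. Since $24N\alpha\le1$,
\begin{equation}\label{eq:Omega}
\Omega\le4\omega_0^2+56N\alpha H.
\end{equation}

\emph{Step 3: proof of part 2.} In the run from zero, $\omega_0\le1/2$, so $\Omega\le2$. Take an entry $x$ in row $+$, for which $U_0(x)=0$. Since $v_k\le0$, we have $\gamma^2v_k-U_k(x)\ge-\omega_k$. Equation~\eqref{eq:U} then gives $\E U_k(x)\ge-2\alpha dk$. If $\alpha dk\le H/32$, we obtain
\[
\E v_k\ge-H/16-\sqrt2\ge-H/8.
\]
As $V^*(1)\le-H/4$, this proves part 2. Because $\alpha H\le1$, it also proves part 3 for these $k$.

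It remains to prove part 3 for $\alpha dk\ge H/32$. By domination, it suffices to bound $\E v_k+v$ from below in the run from $Q^*$. We consider only that run from here on. It has $U_0=-v\one$, so~\eqref{eq:Omega} gives $\Omega\le56N\alpha H\le1$.

\emph{Step 4: the user gains from the better of two rows.} Let $u_k^\pm$ be the averages of $U_k$ over rows $\pm$. Put $u_k=(u_k^++u_k^-)/2$ and $D_k=(u_k^+-u_k^-)/2$. We claim that
\begin{equation}\label{eq:gainrow}
v_k\ge u_k+|D_k|-2m\omega_k^2.
\end{equation}
Fix $i\in\{+,-\}$, and subtract a constant from $U_k$ so that $u_k^i=0$. Then $|U_k(i,b)|\le\omega_k$ for all $b$.

If $2m\omega_k>1$, row $i$ guarantees a payoff of at least $-\omega_k\ge-2m\omega_k^2$ in the matrix $M+U_k$. Otherwise, put probability $2(\omega_k-U_k(i,j))$ on each row $j\le m$, and the remaining probability $1-2m\omega_k$ on row $i$. Against column $b$, the matrix $M$ contributes exactly $-U_k(i,b)$, and $U_k$ contributes at least $U_k(i,b)-2m\omega_k^2$.

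In both cases, restoring the constant gives $v_k\ge u_k^i-2m\omega_k^2$. Maximizing over $i$ proves~\eqref{eq:gainrow}.

\emph{Step 5: the two rows differ.} We show that
\begin{equation}\label{eq:Dlower}
\E|D_t|\ge b_0:=\tfrac1{40}\sqrt{\alpha H/m}\qquad\text{whenever }\alpha dt\ge1.
\end{equation}
Put $q=1-\alpha d(1-\gamma^2)$. Since $v=1/2+\gamma^2v$, equation~\eqref{eq:U} can be written as
\[
U_{k+1}(x)+v=q(U_k(x)+v)+\alpha d\gamma^2(v_k-U_k(x))+\chi_k(x).
\]
Minkowski's inequality and orthogonality give
\[
\big(\E(U_k(x)+v)^2\big)^{1/2}\le H\sqrt\Omega+\sqrt{8\alpha H^2}.
\]
Thus $\E(v_k+v)^2\le CN\alpha H^3$.

Now split the temporal difference as $y_k-U_k(x)=y_k^\circ+y_k'(x)$, where
\[
y_k^\circ=-\gamma v(I_k-\gamma),\qquad y_k'(x)=-(1-\gamma I_k)(v_k+v)+v_k-U_k(x).
\]
The preceding estimates give $\E y_k'(x)^2\le CN\alpha H^2\le H/1250$ for small $c_0$.

Let $\varsigma(x)=\pm1$ on rows $\pm$ of state $1$, and let $\varsigma(x)=0$ elsewhere. The common drift in~\eqref{eq:U} cancels in $D_t$. Hence $D_t=D_t^\circ+D_t'$, where
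\[
D_t^\circ=\frac\alpha{2m}\sum_{j<t}(1-\alpha d)^{t-1-j}\varsigma(x_j)y_j^\circ,
\]
and $D_t'$ is the same sum with $\varsigma(x_j)y_j^\circ$ replaced by $\varsigma(x_j)y_j'(x_j)$ minus its conditional mean. The function $\varsigma$ is nonzero on $2m$ entries, so orthogonality gives
\[
\E(D_t')^2\le\frac\alpha{2m}\cdot\frac H{1250},\qquad\E|D_t'|\le\tfrac1{50}\sqrt{\alpha H/m}.
\]

The summands of $D_t^\circ$ are independent and centered, and $\E(y_j^\circ)^2=\gamma^3v^2/H\ge H/17$. For $\alpha dt\ge1$,
\[
\sigma_t^2:=\E(D_t^\circ)^2\ge\frac{\alpha^2d}{2m}\cdot\frac H{17}\cdot\frac{1-e^{-2}}{2\alpha d}\ge\frac{\alpha H}{100m}.
\]
Each summand has magnitude at most $\alpha H/(4m)\le\sigma_t$. Therefore $\E(D_t^\circ)^4\le4\sigma_t^4$, and H\"older's inequality gives $\E|D_t^\circ|\ge\sigma_t/2$. Subtracting the bound on $\E|D_t'|$ proves~\eqref{eq:Dlower}.

\emph{Step 6: the gain accumulates.} Put $\delta_k=\E u_k+v$, so that $\delta_0=0$. By~\eqref{eq:U} and~\eqref{eq:gainrow},
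\[
\delta_{k+1}\ge q\delta_k+\alpha d\gamma^2(\E|D_k|-2m\Omega).
\]
Let $\alpha dk\ge H/32$, and put $J=\lfloor H/(64\alpha d)\rfloor\ge H/(128\alpha d)$. Each of the last $J$ times $t<k$ satisfies $\alpha dt\ge H/64\ge1$ and $q^{k-1-t}\ge31/32$. Also, $\alpha d\gamma^2\sum_{j\ge0}q^j\le H-1$. Unrolling the recursion, and using~\eqref{eq:Dlower} and~\eqref{eq:gainrow}, we get
\[
\E v_k+v\ge\delta_k-2m\Omega\ge\frac{b_0H}{140}-2m\Omega H.
\]
Finally, $2m\Omega\le336m^3\alpha H\le b_0/280$ when $m^7\alpha H\le c_0$ and $c_0$ is small enough. Hence
\[
\E v_k+v\ge\frac{b_0H}{280}=\frac{H^{3/2}}{11200}\sqrt{\frac\alpha m},
\]
which proves part 3. \hfill$\square$

\end{document}
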